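\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\capa}{cap}

\begin{document}
\title{Nearly optimal decentralized reformulations of coupled affine inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decentralized reformulations of affine inequality constraints}
\institute{}
\maketitle

\begin{abstract}
Line limits in a power system involve the variables of many agents. Decentralized algorithms replace such coupled constraints by local ones with the help of auxiliary variables. For $h$ constraints, the Laplacian reformulation used by Yarmoshik et al.\ (2022) puts order $h$ auxiliary variables on every communication link.

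We ask how small this number, the width, can be. For every $h$ and every connected network of $l$ agents holding $n$ variables, no agent more than half of them, we determine the worst-case width up to factors polylogarithmic in $nl$. The lower bound allows arbitrary convex local constraints, full knowledge of the data, and a constant-factor relaxation of the feasible set. The matching construction is exact and polyhedral. It requires a one-time redistribution of the constraint coefficients.

With one variable per agent on a square grid or a bounded-degree expander, the answer is $\min\{\sqrt h,n\}$ up to logarithms. In particular, every system of equalities has width $\tilde O(\sqrt n)$ there. In contrast, for a certain system of $n^2$ two-sided inequalities, every convex reformulation on every network of these $n$ agents makes some agent handle $\Omega(n/\log^3 n)$ variables.
\end{abstract}

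\section{Introduction}

Distributed algorithms for optimal power flow are meant to spare every agent from collecting the state of the whole system \cite{molzahn}. The obstacle is that a limit on one line may depend on all generators. The constraints are therefore first rewritten, with auxiliary variables, so that each of them concerns only one agent and its links. The number of auxiliary variables on a link sets the length of the messages at every iteration.

Yarmoshik, Rogozin, Khamisov, Dvurechensky and Gasnikov \cite{source} treat coupled equalities and inequalities by keeping a copy of all multipliers at each node. They show that this is equivalent to the Laplacian reformulation of Khamisov \cite{khamisov}, and they apply the Extragradient method. Its rate $O(1/t)$ in $t$ iterations is optimal for first-order methods on bilinear saddle point problems \cite{ouyang}. Optimal numbers of rounds for strongly convex problems with equalities were found in \cite{coupled,mixed}. All these decentralized algorithms send vectors with one coordinate per coupled constraint.

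Related size questions have been studied in three other areas. For linear codes realized on graphs there are lower bounds through edge and vertex cuts \cite{forney,kashyap}. For parallel computation of a Cartesian product, Hu, Koutris and Blanas \cite{hu} found the optimal link load on tree networks. In convex geometry, Averkov \cite{averkov} and Saunderson \cite{saunderson} showed that highly neighbourly cones have no exact representation through products of small cones. For polyhedra, their argument needs a number of facets or vertices given by Ramsey's theorem.

In this paper we determine how far the number of auxiliary variables per link in \cite{source} can be reduced, on each network and up to logarithmic factors (Theorem~\ref{th:main}). The main contribution is the lower bound for inequalities. Cuts do not give it: on an expander with one variable per agent they yield only a constant. A direct count of parameters does not give it either, since a convex set in $\R^2$ can already carry arbitrarily many parameters. Nor can we pass to the affine hull of a face, which retains at most $n$ independent constraints. Instead we show that: 1) in any convex reformulation of our hard instances, each constraint is correlated with the linear part of what some single agent sees; 2) these linear parts can be replaced by the solution of a least squares problem with few parameters; 3) random constraints are not correlated with any such solution.

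\section{Problem Statement}

The agents are the nodes of a simple connected graph $G=(V,E)$ with $|V|=l$. Agent $k$ owns a vector $x^k\in\R^{n_k}$ in a box $\mathcal X^k$, and $n=\sum_k n_k$. We consider the problem
\begin{equation}\label{eq:problem}
\min_{x^k\in\mathcal X^k}\ \sum_{k\in V} f^k(x^k)\qquad\text{s.t.}\qquad \underline d\le Cx=\sum_{k\in V}C^kx^k\le\overline d,
\end{equation}
where $C\in\R^{h\times n}$. Bounds may be infinite or may coincide, so \eqref{eq:problem} covers both kinds of coupled constraints from \cite{source}. We do not consider shared variables.

A \emph{reformulation} consists of a vector $z_e\in\R^{r_e}$ on each link $e$ and a convex set $K_k$ for each agent. Agent $k$ \emph{sees} $x^k$ and the vectors $z_e$ on its links. The reformulation describes the set
\[
Q=\bigl\{x:\ \exists z\ \ \forall k\in V\quad (x^k,(z_e)_{e\ni k})\in K_k\bigr\}.
\]
Its \emph{width} is $\max_e r_e$. It is \emph{exact} if $Q$ is the feasible set of \eqref{eq:problem}. The sets $K_k$ may depend on all the data in an arbitrary way. Auxiliary variables internal to an agent are free, because they can be projected out.

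For example, let $W$ be the graph Laplacian. The approach of \cite{source} amounts to replacing $\sum_k(C^kx^k-d^k)\le0$ by
\[
C^kx^k-d^k+\sum_{j}W_{kj}z^j\le0,\qquad z^k\in\R^h,\quad k\in V.
\]
The link $kj$ carries $z^k$ and $z^j$, so the width is $2h$.

For lower bounds it suffices to consider symmetric line limits,
\[
P(C)=\{x\in[-1,1]^n:\ \|Cx\|_\infty\le1\}.
\]
For $\alpha\ge1$, an \emph{$\alpha$-reformulation} is one with $P(C)\subseteq Q\subseteq\alpha P(C)$. After rescaling, this also covers inner approximations. Let $w_\alpha$ be the least width at which every $C\in\R^{h\times n}$ has an $\alpha$-reformulation. Our goal is to find $w_\alpha$ as a function of $G$, $(n_k)$ and $h$.

\section{Mathematical setting}

\begin{assumption}\label{ass}
We have $h\ge1$, $n\ge2$, and $0\le n_k\le n/2$ for every agent $k$.
\end{assumption}

We use the following notation.
\begin{itemize}
\item For $S\subseteq V$, $\partial S$ is the set of links leaving $S$, and $n(S)=\sum_{k\in S}n_k$.
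\item $\mu=\min\{h,n\}$, and $\Delta$ is the maximum degree of $G$.
\item $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise. A tilde hides powers of $\log(nl)$.
\end{itemize}

For an integer $r\ge1$, call a nonempty set $S\subseteq V$ \emph{$r$-narrow} if $n(S)\le n/2$ and $r|\partial S|<\mu$.

\begin{definition}
$\Gamma$ is the least integer $r\ge1$ such that
\begin{equation}\label{eq:cut}
r|\partial S|\ge\min\{h,\ n(S),\ n-n(S)\}\qquad\text{for all }S\subseteq V,
\end{equation}
and such that all disjoint $r$-narrow sets $S_1,\dots,S_p$ with union $R$ satisfy
\begin{equation}\label{eq:area}
r|\partial R|+\frac{r^2}{h}\sum_{j=1}^p|\partial S_j|^2\ge n(R).
\end{equation}
\end{definition}

There are no $\mu$-narrow sets, so $\Gamma\le\mu$. The intuition for \eqref{eq:area} is as follows. A variable owned in $R$ is either sent out of $R$, or its $h$ coefficients are applied inside the sets $S_j$. A narrow set can apply about $(r|\partial S_j|)^2$ coefficients.

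We need two known results. The first is R\"acke's decomposition theorem \cite{racke}, combined with randomized rounding of the resulting flow \cite{rt}.

\begin{proposition}\label{pr:racke}
There is a tree $\mathcal T$ with leaf set $V$ and the following property. Let $t\ge1$, and let a multiset of pairs of agents be given. Suppose that each split $(S,V\setminus S)$ defined by an edge of $\mathcal T$ separates at most $t|\partial S|$ pairs. Then the pairs can be joined by paths in $G$ so that every link lies on $O(t\log^3 l)$ paths.
\end{proposition}

The second is Warren's bound \cite{warren}, in the version that allows zero signs \cite{alon}.

\begin{proposition}\label{pr:warren}
Any $s$ real polynomials of degree at most $\delta\ge1$ in $D$ variables attain at most $(8e\delta s)^D$ sign vectors in $\{-,0,+\}^s$.
\end{proposition}

\section{Distributed reformulation of small width}\label{sec:upper}

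In this section $r=\Gamma$ and $\rho(S)=r|\partial S|$. By Assumption~\ref{ass} we can root $\mathcal T$ at a non-leaf node all of whose branches own at most $n/2$ variables. (If $\mathcal T$ is a single edge, subdivide it.) We call the leaf sets of the rooted subtrees \emph{clusters}. The root cluster $V$ is not narrow. Any other cluster $S$ is narrow exactly when $\rho(S)<\mu$.

\subsection{Loads of the agents}

We first decide what share $a_k/n$ of the matrix agent $k$ will hold.

If a cluster $S$ is narrow, then \eqref{eq:cut} gives $n(S)\le\rho(S)<h$. Applying \eqref{eq:cut} once more, we get
\begin{equation}\label{eq:inside}
n(S')\le\rho(S')\quad\text{for every cluster $S'$ contained in a narrow cluster.}
\end{equation}
Put $\capa(S)=\rho(S)^2/h$ for narrow clusters and $\capa(S)=n(S)+\rho(S)$ for the others. Define from the leaves up
\[
\overline a(S)=\min\Bigl\{\capa(S),\sum_{S'}\overline a(S')\Bigr\},\qquad
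\underline a(S)=\max\Bigl\{n(S)-\rho(S),\sum_{S'}\underline a(S')\Bigr\},
\]
where $S'$ runs over the children of $S$. At a leaf the two sums are read as $+\infty$ and $0$, respectively.

Unrolling the recursion shows that $\overline a(S)$ is the sum of $\capa$ over a partition of $S$ into clusters. Let $S_j$ be its narrow parts, $R$ their union, and $U_i$ the remaining parts. Since $\partial R\subseteq\partial S\cup\bigcup_i\partial U_i$, condition \eqref{eq:area} gives
\[
\overline a(S)\ge n(R)-\rho(R)+\sum_i\bigl(n(U_i)+\rho(U_i)\bigr)\ge n(S)-\rho(S).
\]
By induction $0\le\underline a(S)\le n(S)$, and by \eqref{eq:inside} $\underline a$ vanishes inside narrow clusters. Thus $\sum_{S'}\underline a(S')\le\capa(S)$ for every cluster. Another induction now gives $\underline a(S)\le\overline a(S)$.

At the root both numbers equal $n$. Any value in $[\underline a(S),\overline a(S)]$ can be divided among the children of $S$ so that each gets a value in its own interval. We do this from the root down, write $a(S)=\sum_{k\in S}a_k$, and obtain

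\begin{lemma}\label{lem:loads}
There are $a_k\ge0$ with $a(V)=n$ such that $a(S)\le\rho(S)^2/h$ for narrow clusters and $|a(S)-n(S)|\le\rho(S)$ for all other clusters.
\end{lemma}

\subsection{Placement of the coefficients}

Order the agents so that every cluster is consecutive, and order the columns of $C$ by their owners. Cut $C$ along its longer side into
\[
J=\lceil\max\{h,n\}/\mu\rceil\le2hn/\mu^2
\]
\emph{tiles} of size $\mu\times\mu$; the last tile may be smaller. Divide $[0,J)$ into consecutive half-open intervals $I_k$ of length $Ja_k/n$. For a cluster $S$, the union $I(S)$ of its intervals is an interval. Call the intervals $[t,t+1)$, $t=0,\dots,J-1$, \emph{slots}.

We match tiles with slots. If $h\ge n$, any matching will do. If $h<n$, let the \emph{home} of a tile be the owner of its first column, and let the home of slot $t$ be the agent with $t\in I_k$. We visit the clusters from the leaves up. In each we match as many as possible of the unmatched tiles and slots whose homes it contains.

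Pad each tile with dummy cells to size $2^g\times2^g$, where $\mu\le2^g<2\mu$. Number its cells $0,\dots,4^g-1$ recursively by quadrants (the Z-order). Every aligned run of $4^s$ numbers, $s\le g$, then forms a $2^s\times2^s$ square. Cell $b$ of the tile matched with slot $t$ is \emph{held} by the agent whose interval contains $t+b4^{-g}$.

The \emph{team} of a row consists of the holders of its entries. The team of a column consists of the holders of its entries and its owner. A cluster $S\ne V$ \emph{splits} a team if the team meets both $S$ and $V\setminus S$. We count the split teams in three cases, writing $\rho=\rho(S)\ge1$.

\emph{Case 1: $\rho<\mu$.} By Lemma~\ref{lem:loads}, $I(S)$ has length at most $2\rho^2/\mu^2$. So $S$ holds at most $8\rho^2$ cells, and they are consecutive. Choose $s$ with $\rho/2<2^s\le\rho$. These cells meet at most $8\rho^2/4^s+2$ aligned runs of length $4^s$, hence at most $18\rho$ rows and $18\rho$ columns. By \eqref{eq:inside}, $S$ owns at most $\rho$ columns. At most $37\rho$ teams are split.

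\emph{Case 2: $\rho\ge\mu$ and $h\ge n$.} Each row lies in one tile, and at most two slots meet both $I(S)$ and its complement. So at most $2n$ rows and $n$ columns are split, which is at most $3\rho$ teams.

\emph{Case 3: $\rho\ge\mu$ and $h<n$.} The number of tiles with home in $S$ is within $1$ of $n(S)/h$. The number of such slots is within $1$ of $Ja(S)/n$, hence within $2$ of $a(S)/h$. By Lemma~\ref{lem:loads} and the choice of the matching, at most $\rho/h+3$ matched pairs have exactly one home in $S$. In addition, at most two tiles have owners on both sides, and at most two slots meet both $I(S)$ and its complement. No other tile contains a split column. So at most $\rho+7h$ columns and $h$ rows are split, which is at most $9\rho$ teams.

\subsection{Local constraints}

List each team in the order of the agents and form the pairs of consecutive members. A cluster separates at most two pairs of a team that it splits, and no pairs of other teams. Proposition~\ref{pr:racke} therefore applies with $t=74r$. The paths of one team contain a tree that connects the team. Every link lies in $O(\Gamma\log^3l)$ of these trees.

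On each link of the tree of column $j$ we put a copy of $x_j$. Each agent requires all copies of $x_j$ that it sees to be equal, and the owner requires them to equal $x_j$. We root the tree of row $i$ anywhere and put a partial sum on each of its links. Each agent in this tree adds the partial sums of its children and the terms $C_{ij}x_j$ of the entries it holds. The result must equal the variable on the link to its parent; at the root it must lie in $[\underline d_i,\overline d_i]$. Finally, each agent imposes $x^k\in\mathcal X^k$. Eliminating copies and partial sums gives back the constraints of \eqref{eq:problem}. We have proved

\begin{lemma}\label{lem:upper}
Problem \eqref{eq:problem} has an exact reformulation with polyhedral sets $K_k$ and width $O(\Gamma\log^3l)$. Its trees do not depend on $C$, $\underline d$ or $\overline d$.
\end{lemma}

\subsection{Comparison with \cite{parikh}, \cite{hu}}

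Splitting a constraint matrix by both rows and columns is the block splitting of Parikh and Boyd \cite{parikh}. The closest precursor of this section is \cite{hu}. It matches a cut bound and a counting bound, analogous to \eqref{eq:cut} and \eqref{eq:area}, for the Cartesian product of two sets of equal size on a tree network. Unequal sizes on general trees are left open there. We need arbitrary $h$ and $n$ and arbitrary graphs.

The lower bound of \cite{hu} rests on the requirement that every pair of elements meet at some node. A convex reformulation need not form the products $C_{ij}x_j$ anywhere, so Section~\ref{sec:lower} uses a different argument.

\section{Algorithm}

The same trees can be used to run Extragradient \cite{korpelevich} for smooth convex $f^k$. Write the constraints as in \cite{source}, each row of $Cx-d$ being either zero or nonpositive, and let $\mathcal Y$ be the corresponding set of multipliers. The multiplier $y_i$ is stored only at the root of row $i$. The saddle point operator is $F(x,y)=(\nabla f(x)+C^\top y,\ d-Cx)$, where $f=\sum_kf^k$.

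\begin{algorithm}[ht]
\caption{One Extragradient iteration from $\zeta=(x,y)$ with step $\eta$}\label{alg}
\begin{algorithmic}[1]
\STATE Send each $x_j$ along its column tree and each $y_i$ along its row tree.
\STATE The holder of $C_{ij}$ computes $C_{ij}x_j$ and $C_{ij}y_i$.
\STATE Sum the first products towards the row roots and the second towards the column owners. These agents now know their coordinates of $F(\zeta)$.
\STATE Set $\zeta'=\proj_{\mathcal X\times\mathcal Y}(\zeta-\eta F(\zeta))$, where $\mathcal X=\prod_k\mathcal X^k$.
\STATE Repeat steps 1--3 for $\zeta'$ and return $\proj_{\mathcal X\times\mathcal Y}(\zeta-\eta F(\zeta'))$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} produces exactly the centralized iterates, so its iteration count does not depend on the network. Each tree uses each of its links four times. A link thus carries $O(\Gamma\log^3l)$ numbers per iteration, compared with order $h$ in \cite{source}. This bounds traffic, not latency: a sweep takes as many hops as the depth of a tree. The objectives stay private, but the coefficients must be delivered to their holders once.

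\section{Analysis of arbitrary convex reformulations}\label{sec:lower}

\subsection{Bound for a single cut}

We begin with the convex analogue of the edge-cut bound for codes \cite{forney,kashyap}. Let $S\subseteq V$ and $m=\min\{h,n(S),n-n(S)\}\ge1$. Choose distinct coordinates $s_1,\dots,s_m$ owned in $S$ and $t_1,\dots,t_m$ owned outside. Consider the constraints $2\alpha m|x_{s_i}-x_{t_i}|\le1$, and suppose that an $\alpha$-reformulation has fewer than $m$ variables on $\partial S$.

Choose admissible auxiliary variables for each of the $m+1$ feasible points $0$ and $e_{s_i}+e_{t_i}$, indexed by $0,1,\dots,m$. By Radon's theorem, two convex combinations of these solutions, with weights $\pi$ and $\pi'$ of disjoint supports, agree on $\partial S$. Use the first inside $S$ and the second outside. This gives a point of $Q$ with $x_{s_i}=\pi_i$ and $x_{t_i}=\pi'_i$. One of the supports omits the index $0$, so $|\pi_i-\pi'_i|\ge1/m$ for some $i\ge1$. The point is then outside $\alpha P(C)$, a contradiction. This proves

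\begin{lemma}\label{lem:cut}
For every $\alpha\ge1$, condition \eqref{eq:cut} holds with $r=w_\alpha$. In particular, $w_\alpha\ge1$.
\end{lemma}

\subsection{The linear part of a reformulation}\label{sec:linear}

Fix integers $N,h\ge1$ and a real $\alpha\ge1$. Put
\[
\lambda=\ln(4hN),\qquad\tau=\sqrt{2N\lambda}.
\]
For a sign matrix $C\in\{\pm1\}^{h\times N}$ with rows $c_1^\top,\dots,c_h^\top$, let
\[
P_C=\{x\in[-1,1]^N:\ \|Cx\|_\infty\le\tau\}.
\]
This is the set $P(C/\tau)$ in dimension $N$. Suppose that $P_C\subseteq Q\subseteq\alpha P_C$, where
\begin{equation}\label{eq:system}
Q=\{x:\ \exists z\quad B_ju\in K_j,\ j=1,\dots,p\},\qquad u=\begin{pmatrix}x\\z\end{pmatrix}.
\end{equation}
Here $B_j$ is a matrix with $q_j\ge1$ rows, $K_j$ is convex, and $p\le hN$. In a reformulation, $B_j$ selects the variables seen by an agent or by a group of agents.

Let $X$ be uniform on $\{\pm1\}^N$, and let $A=P_C\cap\{\pm1\}^N$. Write $\one_A$ for the indicator of $X\in A$. By Hoeffding's inequality, $\Pr(X\notin A)\le2he^{-\lambda}=1/(2N)$. Since $A=-A$, $\E XX^\top=I$ and $XX^\top\preceq NI$, we have
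\begin{equation}\label{eq:moments}
\E[X\one_A]=0,\qquad\Sigma:=\E[XX^\top\one_A]\succeq\tfrac12I.
\end{equation}

For each $x\in A$ fix a solution $u(x)=(x,z(x))$ of \eqref{eq:system}. The convex hull of the points $B_ju(x)$, $x\in A$, is a polytope $\{v:F_jv\le g_j\}$ contained in $K_j$. The linear program
\[
\max\{c_i^\top x:\ F_jB_ju\le g_j,\ j=1,\dots,p\}
\]
is feasible, and its value is at most $\alpha\tau$. Take an optimal dual solution $y_{ij}\ge0$, and put $\beta_{ij}=F_j^\top y_{ij}$ and $\gamma_{ij}=g_j^\top y_{ij}$. Then
\begin{equation}\label{eq:certificate}
\sum_jB_j^\top\beta_{ij}=\begin{pmatrix}c_i\\0\end{pmatrix},\qquad\sum_j\gamma_{ij}\le\alpha\tau.
\end{equation}
Define $s_{ij}(x)=\gamma_{ij}-\beta_{ij}^\top B_ju(x)$ for $x\in A$, and $s_{ij}(x)=0$ otherwise. These local slacks satisfy
\[
s_{ij}(x)\ge0,\qquad\sum_js_{ij}(x)\le\alpha\tau+\tau\le2\alpha\tau.
\]
So far this is the usual factorization of slacks \cite{yannakakis,gpt}.

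Nonnegativity limits the linear parts of the slacks, as in the level-one inequality of Fourier analysis \cite{talagrand}. Fix $i$, and choose unit vectors $v_j$ with $v_j^\top\E[Xs_{ij}(X)]=\|\E[Xs_{ij}(X)]\|$. The standard bound for the maximum of subgaussian variables gives
\begin{equation}\label{eq:levelone}
\begin{aligned}
\sum_j\|\E[Xs_{ij}(X)]\|&=\E\sum_js_{ij}(X)\,v_j^\top X\le2\alpha\tau\,\E\max_j|v_j^\top X|\\
&\le2\alpha\tau\sqrt{2\ln(2p)}\le4\alpha\lambda\sqrt N.
\end{aligned}
\end{equation}

Call a matrix of the form $M=\binom{I_N}{Z}$, with one row for each coordinate of $u$, a \emph{linear lift}. It is not required to produce solutions of \eqref{eq:system}. Its cost for row $i$ is
\[
\phi_i(M)=\sum_j\|(B_jM)^\top\beta_{ij}\|.
\]
The matrix $L=\E[u(X)X^\top\one_A]\Sigma^{-1}$ is a linear lift. By \eqref{eq:moments},
\[
(B_jL)^\top\beta_{ij}=\Sigma^{-1}\E\bigl[X(\gamma_{ij}\one_A-s_{ij}(X))\bigr]=-\Sigma^{-1}\E[Xs_{ij}(X)].
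\]
Hence \eqref{eq:levelone} gives $\phi_i(L)\le8\alpha\lambda\sqrt N$.

Now let $M$ be any linear lift, and let $\Pi_j$ be the orthogonal projection of $\R^N$ onto the row space of $B_jM$. Multiplying the first relation in \eqref{eq:certificate} by $M^\top$ gives $c_i=\sum_j(B_jM)^\top\beta_{ij}$. Therefore
\[
N=\|c_i\|^2=\sum_j\langle(B_jM)^\top\beta_{ij},\Pi_jc_i\rangle\le\phi_i(M)\max_j\|\Pi_jc_i\|.
\]
We square, sum the bounds $N^2/\phi_i(M)^2$ over $i$, and use the convexity of $t\mapsto t^{-2}$. This yields

\begin{lemma}\label{lem:linear}
In the setting of \eqref{eq:system}, some linear lift $L$ has $\sum_i\phi_i(L)\le8h\alpha\lambda\sqrt N$. Every linear lift $M$ with $\sum_i\phi_i(M)\le16h\alpha\lambda\sqrt N$ satisfies
\begin{equation}\label{eq:aligned}
\sum_{i=1}^h\max_j\|\Pi_jc_i\|^2\ge\frac{hN}{256\,\alpha^2\lambda^2}.
\end{equation}
\end{lemma}

\subsection{A linear lift with few parameters}

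The matrix $B_jL$ has $q_jN$ entries, which is too many for a sharp count. We now replace $L$ by a lift determined by local data. Assume that the $B_j$ are fixed independently of $C$, that they select coordinates, and that each coordinate of $z$ is selected at least once. We call such a collection a \emph{layout}, and put
\[
D=\sum_jq_j\min\{q_j,h\}.
\]
Both $p$ and the dimension of $z$ are at most $D$.

For $\varepsilon>0$, let $M$ minimize over all linear lifts the smooth coercive function
\[
\sum_{i,j}\omega_{ij}(M)+\frac\varepsilon2\|Z\|_F^2,\qquad
\omega_{ij}(M)=\sqrt{\|(B_jM)^\top\beta_{ij}\|^2+\varepsilon^2}.
\]
Comparison with $L$ shows that $\sum_i\phi_i(M)\le16h\alpha\lambda\sqrt N$ when $\varepsilon$ is small enough. Fix such an $\varepsilon$. As in reweighted least squares, put
\[
H_j=\sum_{i=1}^h\frac{\beta_{ij}\beta_{ij}^\top}{\varepsilon\,\omega_{ij}(M)},\qquad H=\sum_jB_j^\top H_jB_j,
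\]
and split $H$ into blocks according to $u=(x,z)$. The gradient in $Z$ vanishes at the minimizer, which means $H_{zx}+H_{zz}Z+Z=0$. Thus
\begin{equation}\label{eq:ls}
Z=-(I+H_{zz})^{-1}H_{zx}.
\end{equation}

Each $H_j$ is positive semidefinite of rank at most $\min\{q_j,h\}$. So $H_j=T_j^\top T_j$ for a matrix $T_j$ of size $\min\{q_j,h\}\times q_j$. Let $\xi\in\R^D$ list the entries of all $T_j$. For every $\xi\in\R^D$, formula \eqref{eq:ls} defines a linear lift $M(\xi)$. By Cramer's rule, the entries of
\[
M_j(\xi)=\det(I+H_{zz})\,B_jM(\xi)
\]
are polynomials in $\xi$ of degree at most $2D$. The determinant is positive, so it does not change the row space. We arrive at

\begin{lemma}\label{lem:few}
For each layout with $p\le hN$ there are $q_j\times N$ polynomial matrices $M_j(\xi)$, $\xi\in\R^D$, of degree at most $2D$, which do not depend on $C$ and have the following property. If some convex sets $K_j$ give $P_C\subseteq Q\subseteq\alpha P_C$, then for some $\xi$ the projections $\Pi_j(\xi)$ onto the row spaces of $M_j(\xi)$ satisfy \eqref{eq:aligned}.
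\end{lemma}

\subsection{Random constraints}

We now play a random matrix against a finite net, in the manner of Gluskin \cite{gluskin} (see \cite{lrt} for projections of polytopes). Let $1\le\nu\le N$. Let $M_1(\xi),\dots,M_p(\xi)$ be any fixed polynomial matrices of degree at most $2D$ in $\xi\in\R^D$, each with $N$ columns and at most $\nu$ rows. Suppose that $p\le D\le h\nu$.

For real $\sigma$ put
\[
Y_j(\xi,\sigma)=I-\bigl(I+\sigma^2M_j(\xi)^\top M_j(\xi)\bigr)^{-1}.
\]
Then $0\preceq Y_j\preceq I$, the rank of $Y_j$ is at most $\nu$, and $Y_j\to\Pi_j(\xi)$ as $\sigma\to\infty$. Every entry of $Y_j$ lies in $[-1,1]$. It is a ratio of polynomials of degree at most $N(4D+2)$, with a positive denominator.

Compare every entry with each multiple of $N^{-2}$ in $[-1,1]$. The outcomes are the signs of at most $pN^2(2N^2+1)$ polynomials in $D+1$ variables. Since $p\le D\le hN$, Proposition~\ref{pr:warren} bounds the number of outcomes by $e^{\kappa_1D\lambda}$, where $\kappa_1$ is an absolute constant. Choose one tuple $(Y_1^*,\dots,Y_p^*)$ for each outcome that occurs. Two tuples with the same outcome differ by at most $N^{-2}$ in each entry. Taking $\sigma$ large, we find for every $\xi$ a chosen tuple such that
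\begin{equation}\label{eq:net}
c^\top Y_j^*c\ge\|\Pi_j(\xi)c\|^2-2\qquad\text{for all $j$ and all }c\in\{\pm1\}^N.
\end{equation}

Let $c$ be a uniform sign vector, let $g$ be an independent standard Gaussian vector, and let $Y=Y_j^*$. Using $\cosh t\le e^{t^2/2}$, we get
\[
\E e^{c^\top Yc/4}=\E e^{g^\top Y^{1/2}c/\sqrt2}\le\E e^{g^\top Yg/4}=\det(I-Y/2)^{-1/2}\le2^{\nu/2}.
\]
Consequently $\E\exp(\frac14\max_jc^\top Y_j^*c)\le p\,2^{\nu/2}\le e^{2\lambda\nu}$. The rows of a uniform sign matrix are independent. Put $\kappa_2=4(\kappa_1+4)$. By \eqref{eq:net}, Markov's inequality and a union bound over the chosen tuples,
\begin{equation}\label{eq:count}
\begin{aligned}
&\Pr\Bigl(\exists\xi:\ \sum_i\max_j\|\Pi_j(\xi)c_i\|^2\ge\kappa_2h\lambda\nu\Bigr)\\
&\qquad\le\exp\Bigl(\kappa_1h\lambda\nu+2h\lambda\nu-\frac h4(\kappa_2\lambda\nu-2)\Bigr)\le e^{-h\lambda\nu}.
\end{aligned}
\end{equation}
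With $\kappa=1/(256\kappa_2)$ and
\begin{equation}\label{eq:nu}
\nu=\frac{\kappa N}{\alpha^2\lambda^3},
\end{equation}
the threshold in \eqref{eq:count} equals the right-hand side of \eqref{eq:aligned}. Together with Lemma~\ref{lem:few}, this gives

\begin{lemma}\label{lem:hard}
Let $\nu$ be given by \eqref{eq:nu}. Fix a layout with
\[
1\le q_j\le\nu\ \text{ for all }j,\qquad\sum_jq_j\min\{q_j,h\}\le h\nu.
\]
Then convex sets $K_j$ with $P_C\subseteq Q\subseteq\alpha P_C$ exist for at most a fraction $e^{-h\lambda\nu}$ of the matrices $C\in\{\pm1\}^{h\times N}$.
\end{lemma}

\section{Main result}

It remains to apply Lemma~\ref{lem:hard} to the network. We may assume $h\le ln^2$. Indeed, $w_\alpha$ is nondecreasing in $h$. For $h\ge ln^2$ the second term of \eqref{eq:area} is less than $1$, while the other two terms are integers. So $\Gamma$ does not depend on $h$ in this range.

Put
\[
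w=w_\alpha,\qquad\Lambda=\lceil4\alpha^2\ln^3(4hn)/\kappa\rceil,\qquad r=\Lambda w.
\]
By Lemma~\ref{lem:cut}, $r$ satisfies \eqref{eq:cut}. Suppose that \eqref{eq:area} fails for $r$-narrow sets $S_1,\dots,S_p$ with union $R$. Let $N=n(R)\ge1$. The number \eqref{eq:nu} then satisfies $\nu\ge4N/\Lambda$.

Take any $C\in\{\pm1\}^{h\times N}$ and impose the limits of $P_C$ on the variables owned in $R$. This instance has an $\alpha$-reformulation, and after padding it has exactly $w$ variables on every link. Merge the agents of each $S_j$ into one group and project out the variables on links inside the group. If $S_0=V\setminus R$ is nonempty, do the same for $S_0$, and also project out the variables it owns. These operations preserve convexity. We obtain a system \eqref{eq:system} with $P_C\subseteq Q\subseteq\alpha P_C$. Its layout does not depend on $C$, and
\[
q_0=w|\partial R|,\qquad q_j=w|\partial S_j|+n(S_j),\quad j\ge1.
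\]
Each group has $q_j\ge1$ because $G$ is connected.

The failure of \eqref{eq:area} gives $q_0<N/\Lambda$. Lemma~\ref{lem:cut} for $R$ then shows that $h<N$ or $n-N<N$, so $\mu<2N$. For $j\ge1$ we have $w|\partial S_j|<\mu/\Lambda<h$ and $n(S_j)\le n/2$, so Lemma~\ref{lem:cut} gives $n(S_j)\le w|\partial S_j|$. Hence
\[
q_j\le2w|\partial S_j|<4N/\Lambda\le\nu.
\]
Since $\Lambda\ge4$, we also have
\[
D\le hw|\partial R|+4w^2\sum_{j\ge1}|\partial S_j|^2
\le\frac h\Lambda\Bigl(r|\partial R|+\frac{r^2}h\sum_{j\ge1}|\partial S_j|^2\Bigr)<\frac{hN}\Lambda\le h\nu.
\]
The matrix $C$ was arbitrary, so this contradicts Lemma~\ref{lem:hard}. Thus $\Gamma\le\Lambda w$. Combining this with Lemma~\ref{lem:upper}, we obtain

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass}, for every connected network and every $\alpha\ge1$,
\[
\Omega\Bigl(\frac{\Gamma}{\alpha^2\log^3(nl)}\Bigr)\le w_\alpha\le w_1\le O\bigl(\Gamma\log^3l\bigr).
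\]
The lower bound holds for arbitrary convex local constraints. The upper bound is attained for every problem \eqref{eq:problem} by an exact polyhedral reformulation.
\end{theorem}

Let us evaluate $\Gamma$ when every agent owns one variable, so that $n=l$. If $r\Delta<\min\{\sqrt h,n\}$, then all singletons are $r$-narrow, and together they violate \eqref{eq:area}. So $\Gamma\ge\min\{\sqrt h,n\}/\Delta$ on every network.

Conversely, suppose that $|\partial S|\ge\varphi\sqrt{|S|}$ whenever $|S|\le n/2$. This holds with a constant $\varphi>0$ for square grids \cite{bl} and for expanders. For $r\ge\sqrt h/\varphi$ we get $r|\partial S|\ge\sqrt{h|S|}$ for these sets, which implies both \eqref{eq:cut} and \eqref{eq:area}. So $\Gamma\le\min\{\lceil\sqrt h/\varphi\rceil,n\}$.

Finally, in a tree the largest branch at a centroid has between $(n-1)/\Delta$ and $n/2$ nodes, and Lemma~\ref{lem:cut} applies to it. We summarize these cases.

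\begin{corollary}\label{cor:graphs}
Let $n_k=1$ for all $k$, and let $\alpha$ be fixed. On square grids, and on expanders of bounded degree and fixed expansion,
\[
w_\alpha=\tilde\Theta\bigl(\min\{\sqrt h,n\}\bigr).
\]
On trees, $w_\alpha\ge\min\{h,(n-1)/\Delta\}$.
\end{corollary}

Thus the width $2h$ of \cite{source} is optimal within a factor of two on radial networks with $h\le(n-1)/\Delta$. On grids it can be reduced to about its square root.

Equalities have at most $n$ independent rows, so on grids they never need width above $\tilde O(\sqrt n)$. For inequalities, take $N=n$ and $h=n^2$. Consider all choices of links and of dimensions $r_e$ in which every agent sees at most $\nu$ variables. There are at most $(\nu+1)^{n^2/2}\le e^{h\nu/2}$ such layouts. Each has $D\le n\nu^2\le h\nu$. A union bound in Lemma~\ref{lem:hard} gives

\begin{corollary}\label{cor:central}
For every $n\ge2$ and $\alpha\ge1$ there is a matrix $C\in\{\pm1\}^{n^2\times n}$ with the following property. On every network of $n$ agents with one variable each, every $\alpha$-reformulation of $P_C$ has an agent that sees $\Omega(n/(\alpha^2\log^3n))$ variables.
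\end{corollary}

For fixed $\alpha$, this is within a polylogarithmic factor of sending all variables to one operator.

\begin{remark}
Free coupled equalities would not remove the obstruction. Let the $B_j$ in \eqref{eq:system} be arbitrary matrices with $q\le\nu$ rows, possibly depending on $C$. Any additional affine equalities can be eliminated, since $P_C$ is full-dimensional. If $pqN\le h\nu$, apply Lemma~\ref{lem:linear} with $M=L$, and apply \eqref{eq:count} with the $pqN$ entries of the matrices $B_jL$ as parameters. It follows that some $C$ requires $pq>\kappa h/(\alpha^2\lambda^3)$. For $q=\alpha=1$ we get polytopes with $O(h)$ facets, dimension $O(\log^3h)$ and extension complexity $\Omega(h/\log^3h)$. Kwan, Sauermann and Zhao \cite{ksz} obtained dimension $h^{o(1)}$ and extension complexity $h^{1-o(1)}$.
\end{remark}

\begin{remark}
The gain over \cite{source} on bounded-degree networks needs some exchange of data. Fix the $C^k$, the dimensions $r_e$, and boxes containing $0$. Suppose that $K_k$ depends only on $d^k$, that its graph is semialgebraic, and that the reformulation of $\sum_k(C^kx^k-d^k)\le0$ is exact for all $(d^k)$. We use the fooling set argument of communication complexity. Whenever $\sum_kd^k=0$, some $z$ is admissible for $x=0$. Suppose that two such tuples $d,d'$ admit the same $z$. Then so does $d$ with its $k$-th block replaced by $d'^k$, and therefore $d'^k\ge d^k$. By symmetry $d=d'$. So the semialgebraic set of admissible pairs $(d,z)$ projects onto a space of dimension $h(l-1)$, and it projects injectively to $z$. Hence $\sum_er_e\ge h(l-1)$, and the width is at least $h/\Delta$.
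\end{remark}

\section{Example: DC optimal power flow}

The polytopes $P_C$ occur in the DC model with angle bounds and line limits considered in \cite{source}. Take $N$ generator buses with angles $\theta_k\in[-1,1]$ in suitable units, a slack bus with angle $0$, and two passive buses $i^+,i^-$ for each row of $C$. The susceptances are
\begin{itemize}
\item $2\pm C_{ik}$ between generator $k$ and $i^\pm$;
\item $2N\mp\sum_kC_{ik}$ between the slack bus and $i^\pm$;
\item $1$ between $i^+$ and $i^-$.
\end{itemize}
All of them are positive. If $\psi_i^\pm$ is the angle at $i^\pm$, the power balance there reads
\[
4N\psi_i^\pm-\sum_k(2\pm C_{ik})\theta_k\pm(\psi_i^+-\psi_i^-)=0.
\]
Subtracting the two equations shows that the flow on the line $i^+i^-$ is $(C\theta)_i/(2N+1)$. Give these lines the limit $\tau/(2N+1)$, and make all other limits loose. The feasible generator angles then form exactly $P_C$.

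Let the agents be the generators. Each can project out its own power output, so an exact reformulation of this power flow problem yields one of $P_C$ with the same link variables. Corollary~\ref{cor:central} therefore applies to it.

The example relies on passive buses that are not agents. If every bus is an agent and communication follows the power lines, the angles themselves give a reformulation of constant width. Our bounds are worst-case over dense matrices, and we do not know the optimal logarithmic factors or the optimal dependence on $\alpha$ in Theorem~\ref{th:main}.

\end{document}
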